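# How Many Strategies Does a Reinforcement Learner Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgers and Sarin describe two ways for a Bush–Mosteller learner to reallocate the probability withdrawn from a punished strategy: proportionally or at random. The two rules have the same expected motion. We ask which strategies are used infinitely often, assuming that every strategy's expected gains and losses are bounded away from zero. Under random updating exactly two strategies survive, at every learning speed. Under slow proportional updating in a generic decision problem, the survivors form a minimal set whose success rates sum to more than one. Every such set can occur, and all strategies survive if there is none. We prove corresponding bounds for games with noisy payoffs. The differential equation shared by the two rules can mispredict both outcomes.

*JEL Classification Numbers:* C72, D83.

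*Keywords:* Reinforcement Learning, Probability Matching, Lock-In.

## 1 Introduction

A player who learns only from her own payoffs may stop trying some of her strategies. If all payoffs are reinforcing, as in Cross' model [7], she ends up with just one (Börgers and Sarin [5, Proposition 5]). But she cannot settle on a single strategy if each is sometimes punished. Does she then keep all of them? If not, how many does she keep, and which? We call the set of strategies that she uses infinitely often her *repertoire*.

Section 6 of [5] contains two versions of Bush and Mosteller's model [6] with negative payoffs. Under *proportional updating*, the probability withdrawn from a punished strategy is shared among the others according to their current probabilities. Under *random updating*, it all goes to one of them, drawn according to those probabilities. The rules lead to the same differential equation, and [5] chooses between them on grounds of interpretation. We show that their repertoires obey different laws.

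Suppose that every strategy's expected gains and losses are bounded away from zero. Under random updating the repertoire then has exactly two elements, whatever the learning speed and whatever the other players do.

For proportional updating, define a strategy's *success rate* as its expected gain divided by the sum of its expected gain and loss. Call a set of strategies *winning* if its success rates sum to more than one. Consider a decision problem in which no such sum equals one, and let learning be sufficiently slow. Our main result is that the possible repertoires are exactly the minimal winning sets. If no set is winning, nothing is abandoned.

For example, take ten identical strategies, each paying $1$ with probability $0.3$ and $-1$ otherwise. The differential equation converges to the uniform distribution on all ten. With probability one, random updating keeps two and slow proportional updating keeps four. In another example, the strategy that is most likely in the limit of the differential equation is abandoned with probability one.

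The main result follows from bounds that also apply to games with noisy payoffs. In addition, we obtain a necessary condition on the repertoire under proportional updating that holds in every game and at every speed.

Earlier work on lock-in mostly concerns absorption in a pure strategy. Norman [12] bounds absorption probabilities for two actions, and Lamberton, Pagès and Tarrès [9] study absorption in a state that is unstable for the differential equation. The usual linear reward-penalty automaton [11] adds a fixed amount to every alternative after a penalty, and so never abandons any. The closest recent work is Armstrong [1], which studies a reward-penalty automaton with binary feedback. Its mean drift (Lemma 15 there) is the binary case of our Proposition 1, and Armstrong notes that it can drop one action while mixing between others. Our results show that the mean drift does not determine the repertoire.

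Localisation on a parameter-dependent number of sites is known for reinforced random walks [2], and survival criteria based on growth rates when rare are standard in ecology [3]. We know of no earlier determination of the repertoire for either of the rules considered here.

Section 2 sets out the model. Sections 3 and 4 treat random and proportional updating. Section 5 finds the long-run choice probabilities within the repertoire. Section 6 removes the restriction to slow learning for one of the bounds, and Section 7 lists what remains open.

## 2 The Learning Model

We follow one player, with strategies $\mathcal J=\{1,\dots,J\}$, $J\ge2$. Let $\mathcal F_n$ be the history before stage $n\ge0$, and write $E_n$ and $\Pr_n$ for conditioning on it. At stage $n$ she draws a strategy $I_n$ from her state $P(n)$ and receives a payoff $X_n\in[-1,1]$. The law of $X_n$ may depend on $I_n$ and on the whole history. The initial state is fixed and completely mixed. We often omit $n$, use a prime for stage $n+1$, and write $y(S)=\sum_{j\in S}y_j$ for a vector $y$.

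The learning speed is $\theta\in(0,1)$. Suppose that $j$ is played.

- If $X\ge0$, then $P'=(1-\theta X)P+\theta Xe_j$, where $e_j$ is the $j$-th unit vector.
- If $X<0$, the amount $\theta|X|P_j$ is withdrawn from $j$. Under proportional updating each $k\ne j$ receives the share $P_k/(1-P_j)$ of it. Under random updating $k$ receives all of it with probability $P_k/(1-P_j)$.

In all cases,
$$(1-\theta)P_k\le P_k'\le P_k+\theta\qquad\text{for every }k.\tag{1}$$

Define the expected *gain*, expected *loss*, *stake* and *success rate* of $j$ by
$$g_j=E_n[X^+\mid I=j],\quad \ell_j=E_n[X^-\mid I=j],\quad m_j=g_j+\ell_j,\quad w_j=g_j/m_j .$$
For payoffs $\pm1$, $w_j$ is the probability of a reward. Until Section 6 we assume:

**(N)** There is $\delta>0$ such that $g_j(n)\ge\delta$ and $\ell_j(n)\ge\delta$ for all $j$ and $n$.

Then $w_j\ge\delta$. Moreover, whichever strategy is played, a *clear reward* ($X\ge\delta/2$) and a *clear penalty* ($X\le-\delta/2$) each have conditional probability at least $\delta/2$. Condition (N) holds in a finite simultaneous-move game, however the opponents behave, if the player's payoff at each strategy profile is random and can take both signs. We speak of a *decision problem* if $g_j$ and $\ell_j$ are constants.

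The repertoire is $R=\{j: I_n=j\text{ infinitely often}\}$. We use two standard facts [13].

- *Conditional Borel–Cantelli lemma.* For events $A_n\in\mathcal F_{n+1}$, almost surely infinitely many occur if and only if $\sum_n\Pr_n(A_n)=\infty$. Thus $j\in R$ if and only if $\sum_nP_j(n)=\infty$.
- *Lévy's zero-one law.* If $A$ is determined by the infinite history and $\Pr_n(A)\ge c>0$ for all $n$, then $A$ has probability one.

If $R=\{j\}$, the first fact gives $P_j\to1$. This is impossible if penalties of at least a fixed size keep occurring. Hence (N) implies $|R|\ge2$ almost surely, under either rule.

**Proposition 1** *Under both rules,*
$$E_n[\Delta P_j]=\theta P_j\Big(f_j(P_j)-\sum_kP_kf_k(P_k)\Big),\qquad f_j(p)=g_j-\ell_j\frac p{1-p}=m_j\frac{w_j-p}{1-p}.$$

**Proof:** Rewards contribute $\theta P_j(g_j-\sum_kP_kg_k)$. Penalties contribute $\theta$ times
$$-\ell_jP_j^2+P_j\sum_{k\ne j}\frac{\ell_kP_k^2}{1-P_k}=-\frac{\ell_jP_j^2}{1-P_j}+P_j\sum_k\frac{\ell_kP_k^2}{1-P_k}.$$
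Q.E.D.

The differential equation of [5, Section 6] is therefore the replicator equation with fitnesses $f_j$. In a decision problem, each $S$ with $|S|\ge2$ carries a unique probability vector $p^S$, with an associated number $\lambda_S$, such that
$$\frac{p_j^S}{1-p_j^S}=\frac{(g_j-\lambda_S)^+}{\ell_j}\qquad(j\in S).\tag{2}$$
Indeed, as $\lambda_S$ increases, the sum of the $p^S_j$ defined by (2) falls continuously from $|S|$ to $0$, strictly while it is positive.

Every interior solution $p(t)$ of the differential equation converges to $p^*=p^{\mathcal J}$. To see this, note that $f_j$ has slope at most $-\delta$, and that $f_j(p_j^*)\le\lambda_{\mathcal J}$, with equality when $p_j^*>0$. So the relative entropy $\sum_j p^*_j\log(p^*_j/p_j)$ has derivative $\sum_j(p_j-p_j^*)f_j(p_j)\le-\delta|p-p^*|^2$.

## 3 Random Updating

**Proposition 2** *Assume (N) and random updating. For every $\theta\in(0,1)$, $|R|=2$ almost surely. Every pair of strategies is the repertoire with positive probability.*

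**Proof:** Fix a pair $S=\{j,k\}$, and put $q=1-P(S)$ and $\pi=\min(P_j,P_k)$. Call a stage *quiet* if the strategy played belongs to $S$ and, in case of a penalty, so does the recipient. A quiet stage multiplies $q$ by $1-\theta X^+$. The conditional probability that a stage is not quiet is at most
$$q+\sum_{i\in S}\frac{P_i\,q}{1-P_i}\le\frac{2q}\pi .$$

Let $b=(1-\theta)\theta\delta/8$. Condition on a history after which
$$q\le\varepsilon\le 1/2\quad\text{and}\quad\pi\ge b.\tag{3}$$
Count time $t$ from there, and let $\chi_t$ indicate that the first $t$ stages are quiet. For $0<s\le1/2$, concavity gives $(1-\theta X^+)^{2s}\le1-2s\theta X^+$. Hence
$$E[\chi_tq_t^{2s}]\le\varepsilon^{2s}(1-2s\theta\delta)^t .$$

While $\chi_t=1$, the more likely member of $S$ has probability at least $1/4$. With probability at least $\delta/8$ it is played and clearly penalised. If that stage is quiet, then $\pi_{t+1}\ge b$. In every case $\pi_{t+1}\ge(1-\theta)\pi_t$. Therefore
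$$E[\chi_{t+1}\pi_{t+1}^{-2s}]\le(1-\delta/8)(1-\theta)^{-2s}E[\chi_t\pi_t^{-2s}]+b^{-2s}.$$
Choose $s$ so small that the coefficient on the right is below one. Then these expectations are bounded in $t$. By $\min(1,y)\le y^s$ and the Cauchy–Schwarz inequality, the probability that some stage is not quiet is at most
$$\sum_tE[\chi_t(2q_t/\pi_t)^s]\le C\varepsilon^s,$$
where $C$ depends only on $\theta$ and $\delta$. Fix $\varepsilon$ with $C\varepsilon^s\le1/2$. From any state satisfying (3), $R\subseteq S$ then has probability at least $1/2$.

Such a state is reached if $j$ and $k$ are played alternately and clearly rewarded for a sufficiently large fixed number of stages. Each of these stages multiplies $q$ by at most $1-\theta\delta/2$, and $\pi\ge b$ from the second one on. The probability of this sequence has a positive lower bound that depends on the history only through the starting value of $\pi$, and is increasing in that value. Since $|R|\ge2$, the second assertion follows.

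Finally, at an arbitrary stage let $j$ be the most likely strategy and $k$ the next most likely. With probability at least $\delta/(2J^2)$, $j$ is played and clearly penalised, and $k$ is the recipient. Afterwards $\pi\ge b/J$. Thus $\Pr_n(|R|\le2)$ is bounded away from zero, and Lévy's law applies. Q.E.D.

A rare strategy loses ground whenever another is rewarded. Its share of the penalties arrives in occasional lumps. These enter the expected motion in full, but there is a positive chance that no further lump ever arrives.

## 4 Proportional Updating

From now on updating is proportional. The probabilities of all unplayed strategies then change by a common factor, which we can remove. Set $Z(0)=1$ and $Z'=Z(1-P_I)/(1-P_I')$, and define *weights* $a_j=ZP_j$. These are response strengths in the sense of Luce [10], and $Z=\sum_ja_j$.

Only the weight of the strategy played changes, and it changes by the same factor as that strategy's odds. With $\eta=\theta|X|/(1-\theta|X|)$,
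$$\frac{a_j'}{a_j}=1+\frac\eta{P_j}\ \text{ after a reward},\qquad \frac{a_j'}{a_j}=\Big(1+\frac\eta{1-P_j}\Big)^{-1}\text{ after a penalty}.\tag{4}$$

**Lemma 1** *With or without (N), almost surely on $\{R\ne\mathcal J\}$ we have $P(R)\to1$, and $a_j\to\infty$ for every $j\in R$.*

**Proof:** If $i\notin R$, then $\sum_nP_i<\infty$ and $a_i$ is eventually constant. Hence $P(R)\to1$ and $\sum_n1/Z<\infty$. For $j\in R$ and any integer $L$,
$$\sum_nP_j\mathbf 1\{a_j\le L\}\le L\sum_n1/Z<\infty .$$
So $j$ is played only finitely often while $a_j\le L$. Since $j$ is played infinitely often and $a_j$ is constant between plays, eventually $a_j>L$. Q.E.D.

We need to follow the largest and the smallest weight in a set. We smooth them by minimising over an auxiliary level, a device familiar from optimised certainty equivalents [4].

Fix a sign $\sigma=\pm1$, a number $\rho>1$, and a nonempty set $S$, with $|S|\ge2$ if $\sigma=-1$. Fix also $\kappa>0$ and numbers $v_j\in(0,1)$ such that $\sigma(v_j-w_j(n))\ge\kappa$ for all $j\in S$ and all $n$. Put
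$$z_j=(a_j/v_j)^\sigma,\qquad K=\frac1{\rho^2-1},\qquad U=\min_{u>0}\Big\{u+\frac Ku\sum_{j\in S}\big((z_j-u)^+\big)^2\Big\}.$$
Let $h\in S$ maximise $z_j$. Call the state *regular* if
$$\sigma(P_j-v_j)\ge0\quad\text{for every }j\in S\text{ with }z_j\ge z_h/\rho^2 .$$

In this section and the next, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\theta$ or on the history.

**Lemma 2** *Assume (N). For all sufficiently small $\theta$:*

*(a) $z_h/\rho\le U\le z_h$. If no $z_j$ increases by more than $s\ge0$, neither does $U$.*

*(b) If $\sigma=-1$, then $\Delta U\le C\theta U$ in every state.*

*(c) In regular states, $E_n[\Delta U]\le-c\theta P_hU$.*

**Proof:** The expression in braces is continuously differentiable in $u$ and tends to infinity at both ends of $(0,\infty)$. A minimiser $u$ therefore exists and satisfies $K\sum_j(z_j^2/u^2-1)^+=1$. Consequently
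$$(1+\beta)u\le z_h\le\rho u,\qquad\text{where }1+\beta=\sqrt{1+1/(KJ)}.\tag{5}$$
We have $U\ge u$, and the trial level $z_h$ gives $U\le z_h$. The trial level $u+s$ gives the rest of (a).

Next we show that
$$\Delta z_j\le C\theta z_h\qquad(j\in S)\tag{6}$$
if $\sigma=-1$ or the state is regular. For $\sigma=-1$, only a penalty raises $z_j$, and (4) gives
$$\Delta(1/a_j)=\eta/a_j+\eta/(Z-a_j).$$
Here $Z-a_j\ge a_k$ for another $k\in S$, so (6) holds. This also proves (b). For $\sigma=1$, only a reward raises $z_j$, and then $\Delta a_j=\eta Z$. Regularity gives $Z=a_h/P_h\le z_h$, so (6) holds again.

For (c), we bound $U'$ by keeping $u$ at its present value. A play outside $S$ leaves $U$ unchanged. If $j\in S$ is played and $z_j<u/\rho$, then (5) and (6) give $z_j'<u$ for small $\theta$, so $\Delta U\le0$.

Now suppose that $j\in S$ is played and $z_j\ge u/\rho$. Then $z_j\ge z_h/\rho^2$, so $P_j\le CP_h$ and $\sigma(P_j-v_j)\ge0$. Both factors in (4) decrease in $P_j$. Replacing $P_j$ by $v_j$ and expanding in $\theta$ therefore gives
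$$z_j'\le z_j(1+\xi),\qquad \xi=\sigma\theta\Big(\frac{X^+}{v_j}-\frac{X^-}{1-v_j}\Big)+C\theta^2 .$$
We have $|\xi|\le C\theta$ and
$$E_n[\xi\mid I=j]=\sigma\theta\,\frac{m_j(w_j-v_j)}{v_j(1-v_j)}+C\theta^2\le-c\theta .$$
Since $((y+d)^+)^2\le(y^+)^2+2y^+d+d^2$, it follows that
$$E_n[\Delta U\mid I=j]\le-c\theta(z_j-u)^++C\theta^2u .$$
Multiply by $P_j$, sum over these $j$, and keep the negative term only for $j=h$. By (5),
$$E_n[\Delta U]\le P_hu(-c\beta\theta+C\theta^2).$$
As $u\ge U/\rho$, this proves (c). Q.E.D.

**Proposition 3** *Assume (N) and proportional updating. Suppose there are constants with $0<\underline w_j\le w_j(n)\le\overline w_j<1$ for all $j$ and $n$. There is $\theta_0>0$, depending only on $J$, $\delta$ and these constants, such that for $\theta<\theta_0$:*

*(i) Almost surely, $R=\mathcal J$ or $\overline w(R)\ge1$.*

*(ii) If $\underline w(S)>1$, then $R\subseteq S$ with positive probability.*

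*(iii) Almost surely, no proper subset $S$ of $R$ has $\underline w(S)>1$.*

**Proof:** We apply Lemma 2 with finitely many choices of parameters, and take $\theta_0$ small enough for all of them.

(i) Let $S\neq\mathcal J$ be nonempty with $\overline w(S)<1$. Take $\sigma=1$, and choose $v_j>\overline w_j$ and $\rho>1$ with $\rho^2v(S)<1$. If $z_j\ge z_h/\rho^2$, then $P_j/v_j\ge P(S)/(\rho^2v(S))$. So the state is regular whenever $P(S)\ge\rho^2v(S)$. In that case $P_h\ge v_h$, and hence
$$E_n[\Delta U]\le-c\theta U\qquad\text{whenever }P(S)\ge\rho^2v(S).\tag{7}$$

Start $U$ at any stage $n_0$ and stop it when $P(S)$ first falls below $\rho^2v(S)$. The result is a nonnegative supermartingale, so it has a finite limit. On $\{R=S\}$, Lemma 1 says that for some $n_0$ it is never stopped, and that $U\to\infty$. Thus $\Pr(R=S)=0$.

(ii) Let $\underline w(S)>1$, which implies $|S|\ge2$. Take $\sigma=-1$, choose $v_j<\underline w_j$ with $v(S)>1$, and set $\rho^2=v(S)$. If $z_j\ge z_h/\rho^2$, then $P_j/v_j\le\rho^2P(S)/v(S)\le1$. Every state is therefore regular. Since $P_hz_h=v_h/Z$, there is a constant $c_1>0$ with
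$$E_n[\Delta U]\le-c_1\theta/Z.\tag{8}$$

We turn this into an exponential bound of the kind used by Norman [12]. Fix $n_0$, and let $A$ be the total weight outside $S$ at that stage. Let $\chi_n$ indicate that no strategy outside $S$ is played in stages $n_0,\dots,n-1$. Define
$$G_n=\chi_n\exp\big(-AU_n/(c_1\theta)\big).$$
While $\chi_n=1$, an outside strategy is played with probability $q=A/Z$, and such a play leaves $U$ unchanged. So (8) gives $E_n[\Delta U\mid I\in S]\le-c_1\theta/(Z(1-q))$. By Jensen's inequality,
$$E_n[G_{n+1}]\ge G_n(1-q)\,e^{q/(1-q)}\ge G_n.\tag{9}$$
Also $G_n\le\chi_n$, and $AU\le Zz_h\le1/\min_{j\in S}P_j$ at stage $n_0$. We conclude that
$$\Pr\nolimits_{n_0}(R\subseteq S)\ge\exp\Big(-\frac1{c_1\theta\min_{j\in S}P_j(n_0)}\Big).\tag{10}$$

(iii) Let $S\subsetneq B$ with $\underline w(S)>1$, so that $|B|\ge3$. By Lévy's law it suffices to bound $\Pr_{n_0}(R\ne B)$ away from zero, uniformly in $n_0$ and the history. Inequality (10) does not yet do this, because some members of $S$ may be very unlikely at stage $n_0$.

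Let $i$ have the least weight in $B$ at stage $n_0$, and put $T=B\setminus\{i\}$. Form a new $U$ for the set $T$, with $\sigma=-1$, $\rho=2$ and all $v_j=\delta/2$. Call a state *balanced* if $\min_{j\in T}P_j>\delta/8$. Unbalanced states are regular, so (8) holds there with some constant $c_2$. In balanced states $U\le4/Z$, so Lemma 2(b) gives $\Delta U\le C\theta/Z$.

Now let $\chi_n$ indicate that $i$ is not played in stages $n_0,\dots,n-1$, and put
$$G_n=\chi_n\exp\big(-a_i(n_0)U_n/(c_2\theta)\big).$$
By the choice of $i$, $G_{n_0}\ge e^{-1/(c_2\theta)}$. In unbalanced states the calculation (9) applies with $q=P_i$, conditioning on $I\ne i$. In balanced states,
$$E_n[G_{n+1}]\ge G_n(1-P_i)e^{-CP_i}\ge G_n-(1+C)\chi_nP_i .$$
Summing over $n$, we obtain
$$e^{-1/(c_2\theta)}\le\Pr\nolimits_{n_0}(i\text{ is never played again})+(1+C)\Pr\nolimits_{n_0}(i\text{ is next played in a balanced state}).$$

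In the first event $R\ne B$. In the second, that play of $i$ is clearly rewarded with conditional probability at least $\delta/2$. Every member of $B$ then has probability at least $(1-\theta)\theta\delta/8$, and (10) gives a uniform positive chance that $R\subseteq S$. This is the required bound. Q.E.D.

In a decision problem the upper and lower bounds coincide. Recall that $S$ is *winning* if $w(S)>1$. It is *minimal winning* if, in addition, no proper subset is winning.

**Proposition 4** *Consider proportional updating in a decision problem satisfying (N), with $w(S)\ne1$ for every $S$. Let $\theta$ be sufficiently small. If no set is winning, then $R=\mathcal J$ almost surely. Otherwise $\Pr(R=S)>0$ if and only if $S$ is minimal winning.*

**Proof:** Apply Proposition 3 with $\underline w=\overline w=w$. By (i), $R$ is winning or equals $\mathcal J$. If some set is winning, so is $\mathcal J$. Hence $R$ is winning, and it is minimal by (iii). If $S$ is minimal winning, then $R\subseteq S$ forces $R=S$, and (ii) applies. Q.E.D.

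The threshold comes from probability matching. To first order, a weight drifts upwards when $P_j<w_j$ and downwards when $P_j>w_j$. If the strategies in use have success rates summing to more than one, they cannot all be played as often as they succeed. Their weights keep rising, and unused strategies fade. If the sum is below one, their weights keep falling, and unused strategies regain probability without being tried.

The differential equation misses this threshold. Near $p^S$ it gives a rare strategy $i$ the growth rate $g_i-\lambda_S$. But the term $g_i$ is earned only by being played. Between plays the rate is $-\lambda_S$, and by (2) its sign is that of $1-w(S)$.

| Strategy | Payoffs | Probability of the positive payoff |
|---|---|---|
| 1 | $\pm1/3$ | 0.51 |
| 2 | $\pm1/3$ | 0.51 |
| 3 | $\pm1$ | 0.46 |

*Example 1*

In Example 1 the differential equation converges to $(0.3,0.3,0.4)$, where every $f_j$ equals $0.1$. The only minimal winning set is $\{1,2\}$. So for small $\theta$, strategy 3 is abandoned with probability one, although the differential equation makes it the most likely choice.

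In a game with noisy payoffs, $w_j(n)$ is a weighted average of the success rates of $j$ against the opponents' pure strategy profiles. Proposition 3 applies with the least and greatest of these rates. For instance, suppose that $J\ge4$ and all the player's rates lie strictly between $1/4$ and $1/3$. If she learns slowly, she keeps exactly four strategies, whatever the equilibria of the game and however the others play.

## 5 Long-Run Choice Probabilities

Once the differential equation is restricted to the repertoire, it gives the right answer.

**Proposition 5** *Under the assumptions of Proposition 4, $p^S_j>0$ for every possible repertoire $S$ and every $j\in S$. Moreover,*
$$\lim_{\theta\to0}\ \limsup_{N\to\infty}\ \frac1N\sum_{n<N}E\,|P(n)-p^R|^2=0 .$$

**Proof:** Fix a possible repertoire $S$. Then $|S|\ge2$, and $w(S\setminus\{j\})<1$ for each $j\in S$. If $p_j^S=0$, then $\lambda_S\ge g_j>0$, and (2) gives $p_k^S<w_k$ for all $k\in S$. This would imply $w(S\setminus\{j\})>1$, which proves the first assertion.

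For the second, we first consider states with $1-P(S)\le\theta$. For $j\in S$, let $U_j$ be the function constructed in part (i) of the proof of Proposition 3 for the set $S\setminus\{j\}$. Put $Y_j=U_j/a_j$. Since $U_j$ is homogeneous of degree one in the weights, $Y_j$ can be computed with $P$ in place of $a$. By Lemma 2(a),
$$c\,P(S\setminus\{j\})/P_j\le Y_j\le C/P_j .$$

If $P_j$ is below a sufficiently small constant, (7) applies to $U_j$. A play of $j$ then multiplies $Y_j$ by at most $1+C\theta$, and other plays leave $a_j$ unchanged. So $E_n[\Delta Y_j]\le-c\theta Y_j+C\theta P_jY_j$. If $P_j$ is at least that constant, (1) and Lemma 2(a) give $\Delta Y_j\le C\theta$. In both cases,
$$E_n[\Delta Y_j]\le\theta(C-c/P_j).\tag{11}$$

For small $\gamma>0$ define the nonnegative processes
$$H=\sum_{j\in S}p_j^S\log(p_j^S/P_j),\qquad W=H+\gamma\sum_{j\in S}Y_j .$$
If $\min_{j\in S}P_j\ge\gamma^2$, Taylor's formula and Proposition 1 give
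$$E_n[\Delta H]\le\theta\sum_{k\in\mathcal J}(P_k-p_k^S)\big(f_k(P_k)-\lambda_S\big)+C_\gamma\theta^2\le-\theta\delta|P-p^S|^2+C_\gamma\theta^2 .$$
The second step uses $f_k(p_k^S)=\lambda_S$ on $S$, and absorbs the terms outside $S$ into $C_\gamma\theta^2$.

If instead $\min_{j\in S}P_j<\gamma^2$, we use $\Delta H\le2\theta$, which follows from (1) for $\theta\le1/2$. By (11), $E_n[\Delta W]\le\theta(2+C\gamma-c/\gamma)\le-2\theta$ for small $\gamma$. As $\delta|P-p^S|^2\le2$, both cases yield
$$E_n[\Delta W]\le\theta\big(-\delta|P-p^S|^2+C\gamma+C_\gamma\theta\big).$$

Sum this inequality from stage $n_0$ until the first stage at which $1-P(S)>\theta$. Let $D_{n_0}$ be the event that there is no such stage. Since $W\ge0$, and $W(n_0)$ is bounded by (1),
$$\limsup_N\frac1N\sum_{n<N}E\big[|P(n)-p^S|^2\mathbf 1_{D_{n_0}}\big]\le(C\gamma+C_\gamma\theta)/\delta .$$
The events $D_{n_0}$ increase with $n_0$, and their union contains $\{R=S\}$ almost surely. The same bound therefore holds with $\{R=S\}$ in place of $D_{n_0}$. Sum over $S$, let $\theta\to0$, and then let $\gamma\to0$. Q.E.D.

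## 6 Arbitrary Learning Speeds

We now drop both (N) and the assumption that $\theta$ is small. In particular, the next result covers the games with deterministic payoffs studied in [5]. Its proof uses a product of weights, in the spirit of average Lyapunov functions [8], whose expected change can be computed exactly.

**Proposition 6** *Consider proportional updating with any $\theta\in(0,1)$ and any payoff process. Almost surely, if $2\le|R|<J$, then*
$$\sum_{n<N}\Big(\sum_{j\in R}g_j(n)-\min_k m_k(n)\Big)\to+\infty\qquad\text{as }N\to\infty .$$

**Proof:** Fix $S$ with $2\le|S|<J$, and put $\Phi=Z^{-1}\prod_{j\in S}a_j$. For each $j\in S$ we have $\Phi=P_j\prod_{k\in S\setminus\{j\}}a_k$. Taking $j$ to be the most likely member of $S$, we see from Lemma 1 that $\Phi\to\infty$ on $\{R=S\}$.

The same formula shows that a play of $j\in S$ multiplies $\Phi$ by $P_j'/P_j$. Writing $d_n=g(S)-\min_km_k$, we get
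$$E_n\Big[\frac{\Phi'}\Phi\mathbf 1\{I\in S\}\Big]=\sum_{j\in S}E_n[P_j'\mid I=j]=\sum_{j\in S}\big((1-\theta m_j)P_j+\theta g_j\big)\le1+\theta d_n\le e^{\theta d_n}.$$

Let $\chi_n$ indicate that only members of $S$ are played in stages $n_0,\dots,n-1$. Then $\chi_n\Phi_n\exp(-\theta\sum_{t<n}d_t)$, $n\ge n_0$, is a nonnegative supermartingale, and so has a finite limit. On $\{R=S\}$ there is an $n_0$ for which $\chi_n=1$ for all $n$. Since $\Phi_n\to\infty$, we must have $\sum_{t<n}d_t\to\infty$. Q.E.D.

Suppose that a decision problem satisfies (N) and has equal stakes. Proposition 6 then shows, at every speed, that $R$ is winning or equals $\mathcal J$. Using this in place of Proposition 3(i), we obtain Proposition 4 for equal stakes without the assumption $w(S)\ne1$. In particular, a slow learner with $J$ identical strategies of success rate $w\in(0,1)$ keeps exactly
$$\min\{J,\ \lfloor1/w\rfloor+1\}$$
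of them.

*Example 2.* A hider and a seeker each choose one of $J$ sites. If the choices agree, the seeker receives $1$ and the hider $-1$. Otherwise the payoffs are reversed. This extends the version of Matching Pennies in [5, Example 3]. Let both players use proportional updating.

The seeker has $m_j=1$ and $g(S)\le1$ for every $S$. By Proposition 6 she keeps either one site or all of them. If she kept only site $j$, she would be penalised only finitely often. The hider would then eventually always choose $j$ and be penalised. His probability of $j$ would decay geometrically, contradicting the Borel–Cantelli lemma. So at every learning speed the seeker visits every site infinitely often.

Finally, slow learning is needed for the minimality in Proposition 4.

**Proposition 7** *Consider proportional updating with payoffs $\pm1$, and suppose that $w_j(n)\le\omega<1$ for all $j$ and $n$. If $\theta$ is sufficiently close to $1$, then $R=\mathcal J$ almost surely.*

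**Proof:** Penalties occur infinitely often, so $|R|\ge2$. Take $S$, $\Phi$ and $\chi_n$ as in the preceding proof. The factor $P_j'/P_j$ equals $1-\theta$ after a penalty, and is at most $1/P_j$ after a reward. For $0<s<1$,
$$E_n\big[(\Phi'/\Phi)^s\mathbf 1\{I\in S\}\big]\le(1-\theta)^s+\omega\sum_jP_j^{1-s}\le(1-\theta)^s+\omega J^s .$$
Choose $s$ with $\omega J^s<1$. For $\theta$ near $1$ the right side is at most one, so $\chi_n\Phi_n^s$ is a nonnegative supermartingale. As before, this rules out $R=S$. Q.E.D.

In the example of the Introduction, proportional updating therefore keeps four strategies when learning is slow, and all ten when it is fast.

## 7 Open Questions

Proposition 4 identifies the possible repertoires, but not their probabilities. We have not determined which minimal winning set is most likely as $\theta\to0$, or how long it takes to reach it. The boundary case $w(S)=1$ is settled only for equal stakes.

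In games, Proposition 3 identifies the possible repertoires when its upper and lower bounds place every set strictly on the same side of the threshold. Otherwise it gives only bounds. For games with deterministic payoffs, our only general result is the necessary condition of Proposition 6. A full classification there would have to account for the way in which each player's success rates depend on the strategies that the others keep.
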